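\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb}
\usepackage[colorlinks=true,citecolor=magenta,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\dif}{\mathrm d}

\begin{document}

\title{Kinetic Dyson Brownian motion by symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Perruchaud on kinetic Brownian motion in the space of $d\times d$ complex Hermitian matrices, $d\geq2$: eigenvalues that start distinct almost surely never meet, and together with their velocities they form a Markov process exactly when $d=2$. The proof rests on the isotropy of the motion, and uses neither stochastic calculus nor hypoellipticity. A separate argument, which does use H\"ormander's theorem, shows that for $d\geq3$ no choice of initial law restores the Markov property.
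\end{abstract}

\maketitle

\section{Introduction}

The eigenvalues of a Brownian motion in the space $\mathcal H_d$ of complex Hermitian $d\times d$ matrices form a Markov process, discovered by Dyson \cite{Dyson}. No computation is needed to see the Markov property: the dynamics commutes with unitary conjugation, and two Hermitian matrices with the same spectrum are conjugate. In this paper, we show that symmetry also settles the corresponding question for kinetic Brownian motion, including the absence of collisions.

Kinetic Brownian motion is the pair $(H,\dot H)$, where the velocity $\dot H$ is a standard Brownian motion on the Hilbert--Schmidt unit sphere of $\mathcal H_d$ and $H_t=H_0+\int_0^t\dot H_s\dif s$. Write $\Lambda_t$ for the list of eigenvalues of $H_t$. As in \cite{Perruchaud}, we call $(\Lambda,\dot\Lambda)$ \emph{Markovian} if it is a Markov process with a transition function that does not depend on the starting point of $(H,\dot H)$. Our purpose is to give a new proof of the following result.

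\begin{theorem}[Perruchaud \cite{Perruchaud}]
\label{thm:main}
Let $d\geq2$, let $(H,\dot H)$ be a kinetic Brownian motion in $\mathcal H_d$, and set $\tau=\inf\{t\geq0:H_t\text{ has a multiple eigenvalue}\}$. Almost surely, $\tau=\infty$ on the event that the eigenvalues of $H_0$ are distinct. The eigenvalues, labelled continuously, are of class $\mathcal C^1$ on $[0,\tau)$, and the process $(\Lambda_t,\dot\Lambda_t)_{0\leq t<\tau}$ is Markovian if and only if $d=2$.
\end{theorem}

The main observation is that the future of the trajectory can be rotated about its current tangent line without changing its law. Such a rotation almost surely moves it off the set of matrices with a multiple eigenvalue. The same symmetry forces the mean displacement to be parallel to the initial velocity, and for $d\geq3$ this makes the failure of the Markov property visible on $\mathbb E\Tr(H_t^3)$. For $d=2$, the argument recalled above for Dyson's process applies to the pair $(H,\dot H)$.

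A function of a Markov process may fail to be Markovian in the above sense, and still be a Markov process for some special initial laws \cite{RogersPitman}. The next statement rules this out. It is a complement to Theorem \ref{thm:main}, and plays no part in its proof.

\begin{proposition}
\label{prop:anylaw}
Let $d\geq3$, and list the eigenvalues in increasing order. Whatever the law of $(H_0,\dot H_0)$, the process $(\Lambda_t,\dot\Lambda_t)_{t>0}$ is not a Markov process in its own filtration, even if time-dependent transitions are allowed.
\end{proposition}

In Section \ref{sec:outline} we reduce Theorem \ref{thm:main} to three lemmas, which are proved in Sections \ref{ssec:proofcollision} to \ref{ssec:dim3}. Section \ref{ssec:anylaw} contains the proof of Proposition \ref{prop:anylaw}.

Kinetic Brownian motion is due to Li; see \cite{Li}, and the work of Angst, Bailleul and Tardif \cite{ABT}. The only earlier proof of Theorem \ref{thm:main} that we know of is the original one. It excludes collisions by combining the smoothness of a hypoelliptic density with a volume estimate. It then constructs a moving eigenbasis, derives a stochastic differential equation for the velocity in this basis, and compares generators with the help of projected spherical Brownian motions. None of these steps is needed here. They do give results that we do not recover, namely explicit equations for the eigenvalues and the avoidance of submanifolds of codimension 2 in Riemannian manifolds. Collisions for Gaussian matrix processes were studied through hitting probabilities by Jaramillo and Nualart \cite{JaramilloNualart}.

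We keep three ideas from \cite{Perruchaud}: to use the codimension of the set of degenerate matrices, which goes back to von Neumann and Wigner \cite{vNW}; to recover the modulus of the off-diagonal velocity from the unit speed when $d=2$; and to move mass between off-diagonal entries when $d\geq3$. Moving a set into general position by a group action is a standard device of differential topology \cite{GuilleminPollack}, and the case $d=2$ is an instance of Dynkin's criterion for functions of Markov processes \cite{Dynkin}. The commutators used for Proposition \ref{prop:anylaw} are inspired by the estimation algebra of nonlinear filtering \cite{Brockett,HMS}.

\section{Definitions and Proof Outline}
\label{sec:outline}

We equip $\mathcal H_d$ with the inner product $\langle x,x'\rangle=\Tr(xx')$, which makes it a Euclidean space of dimension $n=d^2\geq4$. Its unit sphere is $\mathbb S$. For $v\in\mathbb S$, let $G_v\simeq O(n-1)$ be the group of all linear isometries of $\mathcal H_d$ that fix $v$; they need not be conjugations.

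Write $\mathbb P_{x,v}$ for the law of the Markov process $(H,\dot H)$ started at $(x,v)\in\mathcal H_d\times\mathbb S$. A general initial condition gives a mixture of these laws. Besides its Markov property and the continuity of its paths, the proof of Theorem \ref{thm:main} uses two facts about spherical Brownian motion: almost surely it is constant on no interval, and its image under an isometry is again a spherical Brownian motion. The latter has the following consequences under $\mathbb P_{x,v}$.
\begin{itemize}
\item[(R)] For $R\in G_v$, the path $x+R(H-x)$ has the same law as $H$.
\item[(U)] For a unitary matrix $U$, the law of $(U^*HU,U^*\dot HU)$ is $\mathbb P_{U^*xU,U^*vU}$.
\end{itemize}

\subsection{Collision time}

Let $\Sigma\subset\mathcal H_d$ be the closed set of matrices with a multiple eigenvalue. The first claim of Theorem \ref{thm:main} follows from the next lemma.

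\begin{lemma}[proved in Section \ref{ssec:proofcollision}]
\label{lem:collision}
For every $(x,v)$, we have $\mathbb P_{x,v}$-almost surely $H_t\notin\Sigma$ for all $t>0$.
\end{lemma}

\subsection{The eigenvalues and their velocities}

We list eigenvalues in increasing order. On $[0,\tau)$, any other continuous labelling differs from this one by a permutation that is constant in time, so nothing is lost. For $x\notin\Sigma$ with eigenvalues $\lambda_1<\cdots<\lambda_d$ and unit eigenvectors $u_1,\ldots,u_d$, set
\[ y(x,v)=\big((\lambda_i)_{i\leq d},(u_i^*vu_i)_{i\leq d}\big). \]
This is unchanged when $x$ and $v$ are conjugated by the same unitary matrix. By the implicit function theorem, $\lambda_i$ and a suitable local choice of $u_i$ are smooth in $x$. Differentiating $H_tu_i=\lambda_iu_i$ in time and multiplying by $u_i^*$ gives $\dot\lambda_i=u_i^*\dot H_tu_i$. Hence $\Lambda$ is $\mathcal C^1$ on $[0,\tau)$, and
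\[ Y_t:=(\Lambda_t,\dot\Lambda_t)=y(H_t,\dot H_t). \]

\subsection{The Markov property}

In dimension 2, the map $y$ forgets nothing but the choice of a basis.

\begin{lemma}[proved in Section \ref{ssec:dim2}]
\label{lem:dim2}
Let $d=2$. There is a continuous map $\iota$, defined on the range of $y$, such that every $(x,v)\in(\mathcal H_2\setminus\Sigma)\times\mathbb S$ is unitarily conjugate to the pair $\iota(y(x,v))$.
\end{lemma}

Set $Q_t(\eta,\cdot)=\mathbb P_{\iota(\eta)}(Y_t\in\cdot)$, and let $(\mathcal F_s)$ be the filtration of $(H,\dot H)$. For any initial condition with $H_0\notin\Sigma$, Lemmas \ref{lem:collision} and \ref{lem:dim2} and property (U) give
\[ \mathbb P(Y_{s+t}\in\cdot\mid\mathcal F_s)=\mathbb P_{H_s,\dot H_s}(Y_t\in\cdot)=Q_t(Y_s,\cdot). \]
So $Y$ is Markovian when $d=2$. In higher dimension we use the following expansion.

\begin{lemma}[proved in Section \ref{ssec:dim3}]
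\label{lem:cubic}
If $x\in\mathcal H_d$ is diagonal and $v\in\mathbb S$ has zero diagonal, then as $t\to0$,
\[ \mathbb E_{x,v}\Tr(H_t^3)=\Tr(x^3)+3t^2\Tr(xv^2)+o(t^2). \]
\end{lemma}

Let $d\geq3$ and $x=\diag(1,2,\ldots,d)$. For $j\in\{2,3\}$, let $v_j=(E_{1j}+E_{j1})/\sqrt2$, where the $E_{ij}$ are the matrix units. Both starting points $(x,v_j)$ give $Y_0=((1,\ldots,d),0)$. If $Y$ were Markovian, they would give the same law to $\Lambda_t$, hence the same mean to $\Tr(H_t^3)$, the sum of the cubes of the eigenvalues. But $\Tr(xv_j^2)=(1+j)/2$, so by Lemma \ref{lem:cubic} the two means differ for small $t>0$. This proves Theorem \ref{thm:main}.

\section{Proof of the Lemmas}
\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:collision}}
\label{ssec:proofcollision}

Say that a subset of an $m$-dimensional manifold has dimension at most $k$, or codimension at least $m-k$, if it is covered by countably many $\mathcal C^1$ images of open subsets of $\mathbb R^k$. Images under $\mathcal C^1$ maps keep a bound on the dimension. Preimages under $\mathcal C^1$ submersions keep a bound on the codimension, since a submersion is locally a projection. Sets of codimension at least 1 have measure zero.

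The set $\Sigma$ consists of the matrices $U\diag(a_1,a_1,a_2,\ldots,a_{d-1})U^*$ with $U$ unitary and $a\in\mathbb R^{d-1}$, and only the class of $U$ in $U(d)/(U(2)\times U(1)^{d-2})$ matters. So $\Sigma$ has dimension at most $d^2-(d+2)+(d-1)=n-3$.

\medskip\noindent\emph{Rotating a fixed curve.}
Fix $(x,v)$ and a $\mathcal C^1$ curve $\gamma:[0,\infty)\to\mathcal H_d$, and consider the open set of times
\[ J=\{t>0:\langle\dot\gamma_t,v\rangle\neq0\text{ and }\gamma_t\notin\mathbb Rv\}. \]
We claim that
\begin{equation}
\label{eq:generic}
x+R\gamma(J)\text{ is disjoint from }\Sigma,\text{ for Haar-almost every }R\in G_v.
\end{equation}
Let $S$ be the unit sphere of $v^\perp$. We take cylindrical coordinates around $\mathbb Rv$, and forget the distance to the axis:
\[ \pi:\mathcal H_d\setminus\mathbb Rv\to\mathbb R\times S,\qquad
   \pi(av+w)=\big(a,w/\|w\|\big)\quad\text{for }w\in v^\perp\setminus\{0\}. \]
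The cylinder $\mathbb R\times S$ has dimension $n-1$, so $N=\pi((\Sigma-x)\setminus\mathbb Rv)$ has codimension at least 2 in it. Writing $\pi(\gamma_t)=(a_t,\theta_t)$, the $\mathcal C^1$ map
\[ F:G_v\times J\to\mathbb R\times S,\qquad F(R,t)=\pi(R\gamma_t)=(a_t,R\theta_t) \]
is a submersion, because $G_v$ acts transitively on $S$ and $\dot a_t\neq0$. Thus $F^{-1}(N)$ has codimension at least 2 in $G_v\times J$, that is, dimension at most $\dim G_v-1$. Its projection to $G_v$ therefore has measure zero. This projection contains every $R$ for which $x+R\gamma(J)$ meets $\Sigma$, which proves \eqref{eq:generic}.

\medskip\noindent\emph{Rotating the trajectory.}
For $s\geq0$, let $\mathcal E_s$ be the event that some $t>s$ satisfies
\[ H_t\in\Sigma,\qquad\langle\dot H_t,\dot H_s\rangle\neq0,\qquad H_t-H_s\notin\mathbb R\dot H_s. \]
It is measurable, being a countable union of closed sets of $\mathcal C^1$ paths. Under $\mathbb P_{x,v}$, put $\gamma=H-x$. The path $x+R\gamma$ belongs to $\mathcal E_0$ exactly when $x+R\gamma(J)$ meets $\Sigma$. By (R), Fubini's theorem and \eqref{eq:generic},
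\[ \mathbb P_{x,v}(\mathcal E_0)=\int_{G_v}\mathbb P_{x,v}(x+R\gamma\in\mathcal E_0)\,\dif R=0. \]
This holds for all $(x,v)$. By the Markov property, almost surely no $\mathcal E_s$ with rational $s$ occurs.

Take such a path, and suppose that $H_t\in\Sigma$ for some $t>0$. For $s$ in some interval $(t-\varepsilon,t)$ we have $\langle\dot H_t,\dot H_s\rangle>0$, and by integration $w_s=H_t-H_s$ is non-zero. Since $\mathcal E_s$ fails, $w_s$ is parallel to $\dot H_s=-\dot w_s$ for the rational $s$ in this interval, hence for all of them by continuity. Then $w_s/\|w_s\|$ has zero derivative, and the continuous function $\dot H_s=\pm w_s/\|w_s\|$ is constant on an interval. This has probability zero. \qed

\subsection{The case \texorpdfstring{$d=2$}{d=2}}
\label{ssec:dim2}

We prove Lemma \ref{lem:dim2}. Let $y(x,v)=((\lambda,\mu),(a,b))$. After a conjugation, $x=\diag(\lambda,\mu)$ and the diagonal of $v$ is $(a,b)$. A further conjugation by a diagonal unitary matrix makes $v_{12}$ real and non-negative. Since $\|v\|=1$, the pair is now
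\[ \left(\begin{pmatrix}\lambda&0\\0&\mu\end{pmatrix},\begin{pmatrix}a&r\\r&b\end{pmatrix}\right),
   \qquad r=\sqrt{\frac{1-a^2-b^2}2}, \]
and we take this as the definition of $\iota((\lambda,\mu),(a,b))$. \qed

\subsection{The case \texorpdfstring{$d\geq3$}{d>=3}}
\label{ssec:dim3}

We prove Lemma \ref{lem:cubic}. With $\gamma_t=H_t-x$,
\[ \Tr(H_t^3)=\Tr(x^3)+3\Tr(x^2\gamma_t)+3\Tr(x\gamma_t^2)+\Tr(\gamma_t^3). \]
By (R), the mean of $\gamma_t$ is fixed by $G_v$, so it is a multiple of $v$. As $\Tr(x^2v)=0$, the second term has mean zero. Moreover $\|\gamma_t\|\leq t$, and $\gamma_t/t\to v$ as $t\to0$. The last term is therefore uniformly $O(t^3)$, and by dominated convergence the third has mean $3t^2\Tr(xv^2)+o(t^2)$. \qed

\medskip
The proof of Theorem \ref{thm:main} is now complete.

\subsection{A complement: proof of Proposition \ref{prop:anylaw}}
\label{ssec:anylaw}

Here we use H\"ormander's theorem \cite[Theorem 1.1]{Hormander}: if smooth vector fields $V_0,\ldots,V_k$ and their iterated brackets span every tangent space, then any distribution annihilated by $V_0+\sum_{i\geq1}V_i^2$ is smooth.

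Fix $d\geq3$ and an initial law for $Z=(H,\dot H)$. By Lemma \ref{lem:collision}, $Y_t$ is defined for all $t>0$; let $(\mathcal G_t)$ be its filtration. For $m\in\mathcal H_d$, let $X_m$ be the vector field $m-\langle m,v\rangle v$ on $\mathbb S$, which is the gradient of $v\mapsto\langle m,v\rangle$. Given an orthonormal basis $(e_i)$ of $\mathcal H_d$, the generator of $(t,Z_t)$ is
\[ \mathcal L=T+\tfrac12\Delta_{\mathbb S},\qquad T=\partial_t+v\cdot\nabla_x,\qquad\Delta_{\mathbb S}=\sum_iX_{e_i}^2. \]
We will work with the functions
\[ \alpha=\Tr(v),\qquad\beta=\Tr(x^2v),\qquad\psi=\Tr(xv^2). \]
Note that $\alpha$, $\beta$ and $\Tr(xv)$ are polynomials in $y(x,v)$. With $c=(n-1)/2$, we have $\mathcal L\alpha=-c\alpha$ and $\mathcal L\beta=2\psi-c\beta$.

\medskip\noindent\emph{A smooth conditional expectation.}
The brackets $[X_{e_i},T]=(e_i-\langle e_i,v\rangle v)\cdot\nabla_x$ and $\sum_i[X_{e_i},[X_{e_i},T]]=-2c\,v\cdot\nabla_x$ span the $x$ directions, so H\"ormander's theorem applies to the adjoint $-T+\frac12\Delta_{\mathbb S}$ of $\mathcal L$. Hence $Z_t$ has a density $\rho(t,z)$, jointly smooth for $t>0$.

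Let $\Omega$ be the open set of pairs $(x,v)$ such that $x\notin\Sigma$ and $v$ is not diagonal in an eigenbasis of $x$. It is the preimage under $y$ of $\{\lambda_1<\cdots<\lambda_d,\ \sum_i\dot\lambda_i^2<1\}$, and $y$ is a proper map from $\Omega$ onto this set. It is also a submersion: in a fixed eigenbasis, one can vary the diagonals of $x$ and $v$ freely, rescaling the rest of $v$. Integrating $\rho$ and $\psi\rho$ over the fibres, we see that on this set $Y_t$ has a smooth density $p(t,\eta)$, and that $\widehat\psi(t,\eta)=\mathbb E[\psi(Z_t)\mid Y_t=\eta]$ is smooth where $p>0$.

Choose $t_0>0$ and $z_0\in\Omega$ with $\rho(t_0,z_0)>0$ and $\alpha(z_0)\neq0$. Let $\chi$ be a smooth function with compact support in $\{p>0\}$, equal to 1 near $(t_0,y(z_0))$, and set
\[ f=\chi(t,y)\big(\psi-\widehat\psi(t,y)\big). \]
By construction, $\mathbb E[f(t,Z_t)\mid Y_t]=0$.

\medskip\noindent\emph{Commutators.}
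Let $\mathcal K$ be the space of smooth functions $g$ with compact support in $(0,\infty)\times\Omega$ such that $\mathbb E[g(t,Z_t)\mid\mathcal G_t]=0$ for all $t>0$. It is stable under multiplication by smooth functions of $(t,y)$. It is also stable under $\mathcal L$: for $B\in\mathcal G_t$, the function $s\mapsto\mathbb E[\mathbf 1_Bg(s,Z_s)]$ vanishes on $[t,\infty)$, and its right derivative at $t$ is $\mathbb E[\mathbf 1_B\mathcal Lg(t,Z_t)]$. So $\mathcal K$ is stable under the operators
\[ D_\alpha=[\mathcal L,\alpha]+c\alpha=X_I,\qquad D_\beta=[\mathcal L,\beta]+c\beta=X_{x^2}+2\psi, \]
where functions act by multiplication. Direct differentiation gives $[X_I,X_{x^2}]=\alpha X_{x^2}-\beta X_I$ and $X_I(\psi)=2\Tr(xv)-2\alpha\psi$, whence
\[ [D_\alpha,D_\beta]-\alpha D_\beta+\beta D_\alpha-4\Tr(xv)=-6\alpha\psi. \]
Thus $\mathcal K$ is stable under multiplication by $\alpha\psi$.

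\medskip\noindent\emph{Conclusion.}
Suppose that $Y$ is a Markov process for $(\mathcal G_t)$. Then for $h>0$,
\[ \frac1h\,\mathbb E\big[\chi(t,Y_t)\big(\beta(Z_{t+h})-\beta(Z_t)\big)\bigm|\mathcal G_t\big] \]
is a function of $Y_t$; the integrand is bounded, since $\|H_t\|$ is bounded when $\chi(t,Y_t)\neq0$. Letting $h\to0$ and using $\mathcal L\beta=2\psi-c\beta$, we find that $\mathbb E[f(t,Z_t)\mid\mathcal G_t]$ is a function of $Y_t$, hence zero. So $f\in\mathcal K$, and therefore
\[ (\alpha f)^2=\alpha\chi\cdot\alpha\psi f-\alpha^2\chi\widehat\psi\cdot f\in\mathcal K. \]
Taking expectations, $\alpha f$ vanishes wherever $\rho>0$. It follows that $\psi=\widehat\psi(t_0,y)$ on a neighbourhood of $z_0$. However, in an eigenbasis of $x$,
\[ \psi=\sum_i\lambda_iv_{ii}^2+\sum_{i<j}(\lambda_i+\lambda_j)|v_{ij}|^2. \]
From a point of that neighbourhood with $v_{12}\neq0$, decrease $|v_{12}|^2$ slightly and increase $|v_{13}|^2$ by the same amount. This preserves $\|v\|$ and $y$ but changes $\psi$, a contradiction. \qed

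\end{document}
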